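# Minimax Sample Complexity of Testing the Rank of Bilinear Attention Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ query–key matrix in dimension $d$ can be learned from order $rd$ scored token pairs. We ask how many pairs are needed to decide whether rank $r$ is adequate in the first place. For Gaussian inputs, the largest rank that $n$ pairs can assess at fixed accuracy has order

$$W=\Big(\frac nd+\log n\Big)\left(\log\Big(e+\frac nd\Big)+\frac{\log n}{\log\big(e+\frac{n}{d\log n}\big)}\right)^2,$$

as long as $W$ is at most a small multiple of $d$. The minimax separation for testing rank at most $r$ is of order $\min\{1,r/W\}$. The minimax error for estimating the loss of the best rank-$r$ model is of order $\min\{1,\sqrt{r/W}\}$. The bounds match up to absolute constants throughout a growing range of ranks around $W$, uniformly in the noise level and including noiseless scores. Consequently, the sample complexity is $\exp(\Theta(r^{1/3}))$ for $r\lesssim\log^3d$ and $\Theta(rd/\log^2d)$ for polynomially large $r$, with an explicit law in between.

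## 1 Introduction

The width of an attention head caps the rank of its query–key matrix $M$. Anonymous (2027) studies the statistical value of this cap in the model $y=x_1^\top Mx_2+\epsilon$. That paper shows that order $rd$ samples are necessary and sufficient for learning when $M$ is known to have rank at most $r$. It also plots the energy of pretrained heads retained at each rank, and lists the choice of width as future work.

The retained energy is easy to compute once $M$ is known. A learner who only has scored pairs faces two earlier questions. How many samples does it take to test the rank assumption? How many does it take to estimate the loss incurred by imposing it?

We answer both questions. The answer depends on a feature of rank-1 measurements: the distribution of the score alone determines the singular values of $M$. An optimal procedure first learns the largest components of $M$ and subtracts them. It then estimates spectral moments of the remainder, either from the distribution of the residual scores or from their correlations with the inputs.

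Our contributions are as follows:

- We prove lower bounds for both questions against procedures that see all inputs and scores. They hold even without observation noise (Theorem 1).
- We prove matching upper bounds (Theorem 2). For ranks up to order $\log^3n$, the scores suffice and the inputs can be discarded (Theorem 3).
- We obtain a $\log^2r$ saving over learning for unknown isotropic sub-Gaussian input distributions (Theorem 4).
- We determine the sample complexity as a joint function of $r$ and $d$ (Theorem 5). The saving over learning is not monotone in $r$.

### 1.1 Related Work

**Estimation and testing of low-rank matrices.** Cai and Zhang (2015) and Anonymous (2027) give the $rd$ rate for recovery from rank-1 measurements. If noiseless measurements can be designed, $O(r^2)$ of them suffice to test rank (Balcan et al., 2019). Here the inputs are random, and we know of no earlier sharp testing bound for this model. Kong and Valiant (2018) showed for linear regression that attainable loss can be estimated before a predictor can be learned.

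**Testing from labels.** The closest work is Chen et al. (2020), who test the sparsity of a linear form in non-Gaussian variables using cumulants of its labels. A Gaussian bilinear score is distributed as such a form, with the singular values as coefficients. The qualitative possibility of a dimension-free test therefore comes from their idea. Their explicit bound for benign distributions is roughly $(r/\varepsilon)^{O(r)}$. For bilinear scores we obtain the optimal exponent $r^{1/3}$, and determine when and by how much the inputs help.

**Spectrum estimation.** Polynomial approximation and moment matching are standard tools for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). Unbiased estimators of spectral moments appear in Li et al. (2014) and Kong and Valiant (2017). Removing large eigenvalues before estimating moments is used in quantum spectrum estimation (Pelecanos et al., 2025). Recent work in that model studies logarithmic savings over tomography and their limits (Pelecanos et al., 2026; Fanizza et al., 2026; Bakshi et al., 2026).

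**Moment-preserving paths.** Yang (2026) proves lower bounds for sketching Schatten norms, tight up to polylogarithmic factors. The proof follows a path of spectra with constant low moments and transfers the derivative to a Gaussian density. Our lower bound shares this outline. It uses a path localized at a chosen spectral scale and an exact derivative formula for rank-1 measurements, so that no logarithm is lost.

## 2 Bilinear Scoring Model

### 2.1 Observation Model and Parameter Class

We observe $n\ge3$ independent copies of $(x_1,x_2,y)$, where

$$y=x_1^\top Mx_2+\epsilon,\qquad x_1,x_2\sim\mathcal N(0,I_d),\qquad \epsilon\sim\mathcal N(0,\sigma^2).\tag{1}$$

The variables $x_1,x_2,\epsilon$ are independent, $\sigma\in[0,1]$ is known, and $M$ belongs to $\mathcal F=\{M\in\mathbb R^{d\times d}:\|M\|_F\le1\}$. Unless stated otherwise, $c,C$ are positive absolute constants that may change between occurrences.

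Let $\lambda(M)$ be the vector of squared singular values. Rotating to the singular bases gives

$$\mathbb E\cos(ty)=e^{-\sigma^2t^2/2}\prod_j\big(1+t^2\lambda_j(M)\big)^{-1/2}.\tag{2}$$

If $x_1x_2^\top$ were replaced by a matrix of independent Gaussians, the law of $y$ would reveal only $\|M\|_F$.

### 2.2 Testing Separation and Estimation Error

For a nonnegative vector $a$, let $p_m(a)=\sum_ja_j^m$, and let $T_r(a)$ be the sum of all but its $r$ largest entries. For $1\le r\le d$, write $T_r(M)=T_r(\lambda(M))$. By the Eckart–Young theorem,

$$\min_{\operatorname{rank}A\le r}\mathbb E(y-x_1^\top Ax_2)^2=\sigma^2+T_r(M).$$

We study two minimax quantities.

- The *testing separation* $\mathsf S$ is the infimum of those $\varepsilon>0$ for which some test distinguishes $\operatorname{rank}M\le r$ from $T_r(M)\ge\varepsilon$. Both error probabilities must be at most $1/3$, uniformly over $\mathcal F$.
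- The *estimation error* is $\mathsf E=\inf_{\widehat T}\sup_{M\in\mathcal F}\mathbb E|\widehat T-T_r(M)|$.

Both are at most $1$ and nonincreasing in $n$.

### 2.3 The Critical Rank

Put

$$N=\frac nd,\quad L=\log n,\quad q=N+L,\quad k=\log(e+N)+\frac{L}{\log(e+N/L)},\quad W=qk^2.\tag{3}$$

In the proofs, $1/q$ is the scale below which squared singular values are handled through their power sums, and $k$ is the number of usable power sums. Polynomials of degree $k$ on $[0,1/q]$ resolve the scale $1/W$ near zero. Directly from (3),

$$2\sqrt L\le k\le\min\{3L,2q\},\qquad q\le2e^k.\tag{4}$$

## 3 Lower Bounds

**Theorem 1 (Lower bounds at every noise level).** *If $r\ge Cq$ and $\max\{r,W\}\le cd$, then for every $\sigma\in[0,1]$,*

$$\mathsf S\ge c\min\{1,r/W\},\qquad \mathsf E\ge c\min\{1,\sqrt{r/W}\}.$$

*Proof sketch.* We split a repeated singular value and move a small set of others so that $\lceil k\rceil$ power sums stay constant. With Gaussian factors, the derivative of the data distribution along this path is controlled by high powers of a complex Gaussian combination of the measurements. Its trace moments have two terms, which account for the two terms in $k$. An additional block of singular values supplies Gaussian noise when $\sigma=0$. Appendix A gives the proof.

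## 4 Upper Bounds

**Theorem 2 (Upper bounds).** *For all $n\ge3$, $1\le r\le d$ and $\sigma\in[0,1]$,*

$$\mathsf S\le C\Big(\frac rW+\frac qr\Big),\qquad \mathsf E\le C\Big(\sqrt{\frac rW}+\frac qr\Big).$$

*Proof sketch.* We replace the spectrum by one supported in $[0,C/q]$, which changes $T_r$ by $O(q/r)$. This is done by subtracting a pilot estimate, by applying $\lambda\mapsto\lambda/(1+u\lambda)$, or both. Identity (2) then supplies order $L/\log(e+N/L)$ power sums, while unbiased trace statistics supply order $\log N$. Polynomial approximation converts the longer list into a test and an estimator. Appendix B proves this theorem and the next two.

### 4.1 Restricted Information

**Theorem 3 (Scores alone).** *For every $d$, procedures using only $y_1,\dots,y_n$ attain separation $C(r/L^3+1/L)$ and estimation error $C(\sqrt{r/L^3}+L^{-2/3})$.*

**Theorem 4 (Unknown input distribution).** *Let $n\ge3d$. Let $x_1,x_2$ be independent, centered and isotropic, with unknown laws whose unit linear forms have sub-Gaussian norm at most $K$. Then Theorem 2 holds with $N$ in place of $q$, with $N\log^2N$ in place of $W$, and with constants depending on $K$.*

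## 5 Sample-Complexity Separation

Suppose $\max\{r,W\}\le cd$. Theorems 1 and 2 give

$$\mathsf S\asymp\min\{1,r/W\}\quad\text{for }r\ge CW/k,\qquad \mathsf E\asymp\min\{1,\sqrt{r/W}\}\quad\text{for }r\ge CW/k^{4/3}.\tag{5}$$

Since $k\ge2\sqrt{\log n}$, these ranges cover every fixed accuracy once $n$ is large. Let $n^*$ be the least $n$ for which $\mathsf S\le\varepsilon$. The next theorem also holds with $\mathsf E$ in place of $\mathsf S$, and is proved in Appendix C.

**Theorem 5 (Sample complexity).** *Fix $\varepsilon\in(0,\varepsilon_0)$, where $\varepsilon_0$ is absolute. There are $r_0,\rho_0$ depending on $\varepsilon$ such that, for $r_0\le r\le cd$,*

$$\log n^*\asymp r^{1/3}\qquad\text{if }r\le\rho_0\log^3d,$$

$$n^*\asymp rd\Big/\Big(\log r+\frac{\log d}{\log(r/\log^3d)}\Big)^2\qquad\text{if }r\ge\rho_0\log^3d.$$

*The implied constants depend only on $\varepsilon$.*

At fixed positive noise and small fixed accuracy, learning takes order $rd$ samples (Anonymous, 2027). Testing compares as follows.

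| Rank | Samples for testing |
|---|---|
| $r\lesssim\log^3d$ | $\exp(\Theta(r^{1/3}))$ |
| $r=\log^ad$, fixed $a>3$ | $\Theta\big(rd\,(\log\log d/\log d)^2\big)$ |
| $r=\exp(\sqrt{\log d})$ | $\Theta(rd/\log d)$ |
| $d^\gamma\le r\le cd$, fixed $\gamma>0$ | $\Theta(rd/\log^2d)$ |

## 6 Conclusion

With $n$ scored pairs, one can learn matrices of rank up to order $n/d$ and assess ranks up to order $W$. Our sharp bounds assume Gaussian inputs and a known noise level. We have not determined the rates for ranks below the ranges in (5), or whether Theorem 4 is optimal when the input distribution is unknown.

## References

R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constructive Approximation*, 2011. Theorem numbers follow arXiv:0904.4723.

Anonymous. Minimax sample complexity of full and low-rank bilinear attention score estimation. Submitted to ICLR, 2027.

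A. Bakshi, A. V. Singh, and X. Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang. Testing matrix rank, optimally. *SODA*, 2019.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

T. T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. *Annals of Statistics*, 2015.

X. Chen, A. De, and R. A. Servedio. Testing noisy linear functions for sparsity. *STOC*, 2020.

M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.

W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

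Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

A. Pelecanos, X. Tan, E. Tang, and J. Wright. Beating full state tomography for unentangled spectrum estimation. Preprint, 2025.

A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117, 2026.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

**Appendix organization.** Appendix A proves the lower bounds, Appendix B the upper bounds, and Appendix C the sample-complexity theorem. For matrices, $\|\cdot\|$ is the operator norm. Transposes of complex matrices are taken without conjugation.

## A Minimax Lower Bounds

### A.1 A path with constant power sums

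**Lemma 1 (Splitting a repeated value).** *Let $\kappa\ge1$ and $r\ge16\kappa$ be integers. Let $\Lambda>0$, $h^2=\Lambda/\kappa^2$, and $x_0\in\{0\}\cup[1,\kappa]$. There is a $C^1$ path $\lambda:[0,\theta_0]\to[0,\Lambda]^R$, with $R\le5r/2$, having the following properties.*

*(a) The power sums $p_1,\dots,p_\kappa$ are constant.*

*(b) Both $p_1$ and $\int\|\dot\lambda\|_1\,d\theta$ are at most $C\{rh^2(1+x_0)^2+\kappa\Lambda\}$.*

*(c) Let $\lambda^+$ be obtained by appending at most $r/4$ fixed nonnegative entries. Then*
$$|T_r(\lambda^+(\theta_0))-T_r(\lambda^+(0))|\ge c\,rh^2(1+x_0).$$
*If $x_0=0$, then $\lambda^+(0)$ has at most $r$ nonzero entries.*

*Proof.* **Step 1: an interpolation formula.** Put $J=4\kappa$, let $|x|_J$ be the distance from $x$ to $J\mathbb Z$, and set $\omega(x)=(1+|x|_J)^{-4}$. Indices $j,l$ range over $\mathbb Z/J\mathbb Z$. We have $\sum_j\omega(j)\le2$ and $\sum_j\omega(j-l)\omega(j)\le C\omega(l)$.

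Fix a smooth even function $\chi$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Define

$$\mathcal K(x)=\frac1J\sum_{m\in\mathbb Z}\chi(m/J)e^{2\pi\mathrm imx/J}.$$

By Poisson summation, $\mathcal K$ is the $J$-periodization of a fixed Schwartz function, so $|\mathcal K'|\le C\omega$. Every $J$-periodic trigonometric polynomial $P$ of degree at most $\kappa$ satisfies

$$P(x)=\sum_l\mathcal K(x-l)P(l),\tag{6}$$

as is checked on each exponential.

**Step 2: the path.** Let $\psi(x)=\Lambda\sin^2(\pi(x_0+x)/J)$ and $w_j=\lceil r\omega(j)/8\rceil$. Then $\sum_jw_j\le r/4+J\le r/2$. The vector $\lambda(\theta)$ consists of $r$ copies of $\psi(\theta)$, $r$ copies of $\psi(-\theta)$, and $w_j$ copies of $\psi(j+\delta_j(\theta))$ for each $j$. We call the entries of the last kind *correctors*.

Write $b_j=w_j\dot\delta_j/r$. With $P=(\psi^m)'$,

$$\dot p_m/r=P(\theta)-P(-\theta)+\sum_jb_jP(j+\delta_j).$$

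By (6), this vanishes for all $m\le\kappa$ provided that, for every $l$,

$$b_l+\sum_j\{\mathcal K(j+\delta_j-l)-\mathcal K(j-l)\}b_j=\mathcal K(-\theta-l)-\mathcal K(\theta-l).\tag{7}$$

Use the norm $\max_j|b_j|/\omega(j)$. For $\theta,\|\delta\|_\infty\le1$, the sum on the left defines an operator of norm at most $C\|\delta\|_\infty$, and the right side has norm at most $C\theta$. Hence, when $\|\delta\|_\infty$ is below an absolute constant, (7) has a unique solution. It is smooth in $(\theta,\delta)$ and satisfies $|b_j|\le C\theta\omega(j)$.

The differential equation $\dot\delta_j=rb_j/w_j$, $\delta(0)=0$, therefore has $|\dot\delta_j|\le C\theta$. Its solution exists on $[0,\theta_0]$ for every sufficiently small absolute $\theta_0\le1/2$. This proves (a).

**Step 3: mass and length.** We have $\psi(x)\le Ch^2(x_0+|x|_J)^2$ and $|\psi'(x)|\le Ch^2(x_0+|x|_J)$. Since $w_j\le r\omega(j)+1$ and $\psi\le\Lambda$, the bound on $p_1$ follows. The correctors travel a total distance of at most

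$$r\sum_j\int_0^{\theta_0}|b_j|\,|\psi'(j+\delta_j)|\,d\theta\le C\theta_0^2\,rh^2(1+x_0).\tag{8}$$

The other entries travel at most $Crh^2(1+x_0)$ in total. This proves (b).

**Step 4: separation.** There are at most $3r/4$ correctors and appended entries. If $x_0=0$, all other entries vanish at $\theta=0$. At $\theta_0$, those $2r$ entries equal $\psi(\theta_0)\ge ch^2$, so $T_r\ge crh^2$.

If $1\le x_0\le\kappa$, then $\psi'\ge ch^2x_0$ on $[0,1/2]$. At $\theta=0$, break ties so that the $r$ largest entries include no copy of $\psi(-\theta)$. They then include at least $r/4$ copies of $\psi(\theta)$. By (8), the sum of these same $r$ entries increases along the path by at least $(c\theta_0-C\theta_0^2)rh^2x_0$. The total sum is constant, so $T_r$ decreases by at least this amount. Taking $\theta_0$ small proves (c). ∎

### A.2 Total variation along the path

For $\lambda\in[0,\infty)^R$, draw independent $u_j,v_j\sim\mathcal N(0,I_d)$ and set

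$$M_\lambda=\frac1d\sum_j\sqrt{\lambda_j}\,u_jv_j^\top.$$

Let $P_\lambda^\sigma$ be the law of the whole sample under this prior at noise level $\sigma$. Let $X_1,X_2\in\mathbb R^{n\times d}$ have the inputs as rows, and write $X=(X_1,X_2)$. For $t\in\mathbb C^n$, define

$$H(t)=\frac1d\sum_it_ix_{1,i}x_{2,i}^\top,\qquad A(t)=H(t)^\top H(t).$$

Let $z=g+\mathrm ig'$, where $g,g'\sim\mathcal N(0,I_n)$ are independent of each other, of the inputs and of the prior.

**Lemma 2 (Path comparison).** *Let $\sigma>0$. Consider a $C^1$ path in $[0,\Lambda]^R$ of $\ell_1$-length at most $1$ along which $p_1,\dots,p_\kappa$ are constant. For every integer $\kappa'\ge\kappa$, the total variation distance between its endpoint laws $P_\lambda^\sigma$ is at most*

$$\frac1\Lambda\left\{\sum_{m=\kappa+1}^{\kappa'}\Big(\frac\Lambda{\sigma^2}\Big)^m\mathbb E|\operatorname{tr}A(z)^m|+n\Big(\frac\Lambda{\sigma^2}\Big)^{\kappa'+1}\mathbb E\|H(z)\|^{2\kappa'+2}\right\}.$$

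*Proof.* Fix $X$ and a real $t$, and write $A=A(t)$. Gaussian integration gives the conditional characteristic function of the score vector and its derivative:

$$\Phi=e^{-\sigma^2\|t\|_2^2/2}\prod_j\det(I+\lambda_jA)^{-1/2},\qquad \partial_\theta\Phi=-\frac\Phi2\sum_j\dot\lambda_j\operatorname{tr}\big[A(I+\lambda_jA)^{-1}\big].$$

Use the exact expansion

$$A(I+\lambda_jA)^{-1}=\sum_{m=1}^{\kappa'}(-\lambda_j)^{m-1}A^m+(-\lambda_j)^{\kappa'}A^{\kappa'+1}(I+\lambda_jA)^{-1}.$$

The terms with $m\le\kappa$ cancel after summing over $j$. For the remainder, integrating out $u_j$ tilts the law of $v_j$ to covariance $(I+\lambda_jA)^{-1}$. Thus

$$\Phi\operatorname{tr}\big[A^{\kappa'+1}(I+\lambda_jA)^{-1}\big]=\mathbb E\big[v_j^\top A^{\kappa'+1}v_j\,e^{\mathrm it^\top y}\mid X\big].$$

Realize the noise vector as $\sigma g$. For a homogeneous polynomial $P$ of degree $2m$,

$$\mathbb E\big[P(z)e^{\mathrm i\sigma t^\top g}\big]=e^{-\sigma^2\|t\|_2^2/2}\,\mathbb EP(z+\mathrm i\sigma t)=(-\sigma^2)^mP(t)e^{-\sigma^2\|t\|_2^2/2}.$$

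The last equality holds because nonconstant monomials in $z$ have mean zero. Applying this conditionally on $X$ and the prior gives $\partial_\theta\Phi=\mathbb E[\Xi_\theta e^{\mathrm it^\top y}\mid X]$, where

$$\Xi_\theta=\frac12\sum_j\dot\lambda_j\left\{\sum_{m=\kappa+1}^{\kappa'}\frac{\lambda_j^{m-1}}{\sigma^{2m}}\operatorname{tr}A(z)^m+\frac{\lambda_j^{\kappa'}}{\sigma^{2\kappa'+2}}\,v_j^\top A(z)^{\kappa'+1}v_j\right\}.$$

The variable $\Xi_\theta$ does not depend on $t$. By uniqueness of Fourier transforms, the conditional endpoint laws differ by the measure $B\mapsto\int\mathbb E[\Xi_\theta\mathbf 1\{y\in B\}\mid X]\,d\theta$. Averaging over $X$ bounds the total variation distance by $\int\mathbb E|\Xi_\theta|\,d\theta$.

Finally, let $\Pi$ project onto the span of the $x_{2,i}$. Then $|v_j^\top A(z)^{\kappa'+1}v_j|\le\|H(z)\|^{2\kappa'+2}\|\Pi v_j\|_2^2$, and $\mathbb E[\|\Pi v_j\|_2^2\mid X,z]\le n$. ∎

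**Lemma 3 (Trace moments).** *If $nL\le d^2$ and $1\le m\le5L$, then*

$$\mathbb E\|H(z)\|^{2m}\le(Cq)^m,\qquad \mathbb E|\operatorname{tr}A(z)^m|\le(Cq)^m+n(CL)^m.$$

*Proof.* **Step 1: operator norms.** Note that $L\le d$. For a fixed matrix $S$ and a standard Gaussian matrix $G$ with $d$ columns, Chevet's inequality and Gaussian concentration give

$$\big\|\,\|SG\|\,\big\|_{L_p}\le C\{\|S\|_F+(\sqrt d+\sqrt p)\|S\|\}.$$

Complex $S$ is handled by taking real and imaginary parts.

Let $p\le20L$, and put $B_a=\operatorname{diag}(z)X_a$ for $a=1,2$. The $L_p$ norms of $\|z\|_2$ and $\|z\|_\infty$ are at most $C\sqrt n$ and $C\sqrt L$. Apply the inequality first to $B_a$ and then to $H^\top=B_2^\top X_1/d$, using $\|B_2\|_F\le\sqrt d\|B_2\|$. This gives

$$\big\|\,\|B_a\|\,\big\|_{L_p}\le C\sqrt{dq},\qquad \big\|\,\|H\|\,\big\|_{L_p}\le C\sqrt q.\tag{9}$$

**Step 2: fluctuations in the inputs.** Put $F=\operatorname{tr}A(z)^m$. Differentiation gives

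$$\|\nabla_{X_1}F\|_F=\frac{2m}d\|B_2A^{m-1}H^\top\|_F\le\frac{2m}{\sqrt d}\|B_2\|\,\|H\|^{2m-1},$$

and the analogous bound holds for $X_2$. The Gaussian Poincaré inequality given $z$, Hölder's inequality and (9) yield $\mathbb E|F-\mathbb E[F\mid z]|\le(Cq)^m$.

**Step 3: the conditional mean.** With $i_{2m+1}=i_1$,

$$F=d^{-2m}\sum_{i_1,\dots,i_{2m}}z_{i_1}\cdots z_{i_{2m}}\prod_{l=1}^m\langle x_{1,i_{2l-1}},x_{1,i_{2l}}\rangle\langle x_{2,i_{2l}},x_{2,i_{2l+1}}\rangle.$$

Apply Wick's formula to $X_1$ and $X_2$. Each pair of pairings contributes a power of $d$. It also forces the sample indices to be constant on the blocks of the partition generated by the two pairings, and imposes no other constraint on them. Hence

$$\mathbb E[F\mid z]=\sum_\pi c_\pi\prod_{b\in\pi}s_{|b|},\qquad s_l=\frac1d\sum_iz_i^l,$$

where $\pi$ ranges over partitions of $\{1,\dots,2m\}$. The coefficients $c_\pi\ge0$ do not depend on $n$ or $z$.

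Evaluate this identity with $n=d$ and all $z_i=1$. Then every $s_l$ equals $1$, so

$$\sum_\pi c_\pi\le d\,\mathbb E\big(\|G_1\|\|G_2\|/d\big)^{2m}\le dC^m,$$

where $G_1,G_2$ are independent $d\times d$ standard Gaussian matrices.

For the actual $z$, the variables $z_i^l$ are independent and symmetric. The Khintchine and Minkowski inequalities with $p=4m/l$ give

$$\|s_l\|_{L_p}\le\frac{C\sqrt{np}}d\|z_1\|_{L_{4m}}^l\le\frac{\sqrt{nL}}d(CL)^{l/2}.$$

Every partition has at least one block, and $\sqrt{nL}/d\le1$. Hölder's inequality therefore gives $\mathbb E|\mathbb E[F\mid z]|\le\sqrt{nL}(CL)^m\le n(CL)^m$. ∎

### A.3 Removing the observation noise

Put $r'=\lfloor r/4\rfloor$. From now on, $\lambda^+$ is $\lambda$ with $r'$ entries equal to $1/(4r')$ appended.

**Lemma 4 (Noise supplied by the matrix).** *Let $Cq\le r\le cd$ and $\sigma_0^2=1/32$. For all $\sigma\ge0$ and all $\lambda,\mu$,*

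$$\operatorname{TV}(P^\sigma_{\lambda^+},P^\sigma_{\mu^+})\le\operatorname{TV}(P^{\sigma_0}_\lambda,P^{\sigma_0}_\mu)+0.01.$$

*Proof.* We use the following case of Adamczak et al. (2011, Theorem 3.3). Let $\xi_1,\dots,\xi_n\in\mathbb R^p$, $n\le p$, be independent and centered, with unit linear forms of $\psi_1$-norm at most $\psi$. Their Gram matrix $\Gamma$ satisfies

$$\|\Gamma/p-I\|\le C(\psi+2)^2\sqrt{n/p}\,\log(e\sqrt{p/n})+1/4,$$

except with probability at most $Ce^{-c\sqrt n\log(e\sqrt{p/n})}+2\Pr\{\max_i|\|\xi_i\|_2^2/p-1|\ge1/4\}$.

Let $V'\in\mathbb R^{d\times r'}$ contain the right factors of the appended entries, and let $O$ be an orthonormal basis of its range. Given $V'$, apply the cited result to $\xi_i=x_{1,i}\otimes O^\top x_{2,i}$, with $p=dr'$ and $\psi\le C$. By chi-squared concentration, the last probability above is at most $Cne^{-cr'}$. Since $r\ge C(n/d+\log n)$ and $r\le cd$, with probability at least $0.99$ we have both $\Gamma\succeq dr'I/2$ and $V'V'^\top\succeq dOO^\top/4$.

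Given $(X,V')$, the appended entries add to the scores an independent centered Gaussian vector with covariance

$$\Sigma=\frac{(X_1X_1^\top)\circ(X_2V'V'^\top X_2^\top)}{4r'd^2}.$$

On the event above, the Schur product theorem gives $\Sigma\succeq\Gamma/(16dr')\succeq\sigma_0^2I$. On this event, a sample from $P^\sigma_{\lambda^+}$ is obtained from a sample from $P_\lambda^{\sigma_0}$ by adding $\mathcal N(0,\Sigma+\sigma^2I-\sigma_0^2I)$ to the scores. Neither the event nor this operation depends on $\lambda$. The data-processing inequality completes the proof. ∎

### A.4 Proof of Theorem 1

Set $\kappa=\lceil k\rceil$, $\kappa'=\max\{\kappa,\lceil L\rceil\}$, and

$$\beta=\min\Big\{1,\frac r{q\kappa^2}\Big\}\asymp\min\Big\{1,\frac rW\Big\},\qquad \Lambda=c_1\min\Big\{\frac1q,\frac{\kappa^2}r\Big\},$$

where $c_1$ is a small absolute constant. By (4) and the hypotheses, $\kappa\le3q$, $r\ge16\kappa$, $\kappa'+1\le5L$ and $nL\le d^2$.

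Apply Lemma 1 with $x_0=0$ for testing, and with $x_0=\beta^{-1/2}\in[1,\kappa]$ for estimation. Since $rh^2=c_1\beta$, the mass and length are at most $Cc_1\le1/4$. The gaps in Lemma 1(c) are at least $cc_1\beta$ and $cc_1\sqrt\beta$, respectively.

**The endpoint laws are close.** Lemmas 2 and 3 at noise level $\sigma_0$ bound their distance by

$$Cq\big\{\delta^\kappa+n(\delta L/q)^\kappa+n\delta^{\kappa'}\big\},\qquad\delta=Cc_1.$$

Since $q/L\ge(e+N/L)/e$ and $\kappa\ge L/\log(e+N/L)$, we have $n(L/q)^\kappa\le e^\kappa$. Also $n\le e^{\kappa'}$ and $q\le2e^\kappa$. The distance is thus at most $C(e^2\delta)^\kappa\le0.1$ for small $c_1$. By Lemma 4, the endpoint laws for $\lambda^+$ are within $0.11$ at every noise level.

**The endpoint matrices are separated.** Each of the two Gaussian factor matrices has at most $11r/4$ columns. With probability at least $1-4e^{-r/2}\ge0.99$, all their singular values lie in $\sqrt d\,[1-\zeta,1+\zeta]$, where $\zeta=3\sqrt{r/d}$. On this event, the ordered squared singular values of $M_{\lambda^+}$ are within factors $(1\pm\zeta)^4$ of the ordered entries of $\lambda^+$, padded with zeros. Since $p_1(\lambda^+)\le1/2$, the matrix belongs to $\mathcal F$.

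For $x_0=0$, the first matrix has rank at most $r$ and the second has $T_r\ge c\beta$. A test with errors at most $1/3$ at this separation would force total variation at least $1/3-0.02>0.11$. Hence $\mathsf S\ge c\beta$.

For $x_0=\beta^{-1/2}$, the Gaussian factors change $T_r$ by at most $C\zeta$. The hypothesis $\max\{r,W\}\le cd$ makes this less than a quarter of the gap. The two ranges of $T_r(M)$ are therefore separated by $c\sqrt\beta$. Thresholding any estimator midway between them gives a test whose errors under the two priors sum to at least $0.89$. Under one prior, with probability at least $0.43$, the matrix lies in $\mathcal F$ and the estimation error is at least $c\sqrt\beta/2$. Hence $\mathsf E\ge c\sqrt\beta$. ∎

## B Upper Bounds under Rank-1 Measurements

The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Consequently, a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ has absolute coefficient sum at most $C3^j$.

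### B.1 From power sums to decisions

**Lemma 5 (Polynomial reduction).** *Let $Q>0$, $\Lambda\asymp1/Q$, and let $\kappa\ge1$ be an integer. Suppose that, for each $M\in\mathcal F$, there are an event $\mathcal G$ of probability at least $1-C/\kappa$ and a possibly random vector $a$ such that, on $\mathcal G$,*

$$a\in[0,\Lambda]^d,\quad p_1(a)\le4,\quad\|a\|_0\le\operatorname{rank}M+Q,\quad|T_r(a)-T_r(M)|\le CQ/r.\tag{10}$$

*Suppose also that statistics $\widehat p_1,\dots,\widehat p_\kappa$ satisfy*

$$\mathbb E[\Delta\mathbf 1_{\mathcal G}]\le C/\kappa,\qquad\Delta=9^\kappa\sum_{m\le\kappa}\Lambda^{1-m}|\widehat p_m-p_m(a)|.\tag{11}$$

*Then functions of these statistics attain*

$$\mathsf S\le C\Big(\frac r{Q\kappa^2}+\frac Qr\Big),\qquad\mathsf E\le C\Big(\sqrt{\frac r{Q\kappa^2}}+\frac Qr\Big).\tag{12}$$

Both expressions in parentheses are at least $1/\kappa$. Thus (12) is trivial for bounded $\kappa$, and below we may ignore cases in which rounding gives $\kappa=0$.

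*Proof.* Order $a$ decreasingly and work on $\mathcal G$.

**Estimation.** The function $\Gamma(s)=\sum_j\min(a_j,s)-rs$ has maximum $T_r(a)$ on $s\ge0$, and its slope is at least $-r$. For $b>0$ and $t\ge b$, define

$$f_t(x)=\frac1b\int_t^{t+b}\min(1,s/x)\,ds,\qquad f_t(0)=1.$$

The average of $\Gamma$ over $[t,t+b]$ is $\sum_ja_jf_t(a_j)-r(t+b/2)$. Its supremum over $t\ge b$ is within $2rb$ of $T_r(a)$.

The derivative $f_t'$ vanishes on $[0,t]$ and equals $-(bx^2)^{-1}\int_t^{\min(x,t+b)}s\,ds$ for $x>t$. It is Lipschitz, with $|f_t'|\le1/b$ and $|xf_t''|\le3/b$ almost everywhere. Thus the second derivative of $s\mapsto f_t(s^2)$ is bounded by $14/b$.

Take the best uniform approximation of degree $2\kappa-1$ to this even function on $[-\sqrt\Lambda,\sqrt\Lambda]$. It is even and bounded by $2$. By Jackson's theorem and the coefficient bound, it gives numbers $c_{t,m}$ with

$$\sup_{0\le x\le\Lambda}\Big|f_t(x)-\sum_{m=1}^\kappa c_{t,m}(x/\Lambda)^{m-1}\Big|\le\frac{C\Lambda}{b\kappa^2},\qquad\sum_m|c_{t,m}|\le C9^\kappa.$$

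Let $\widehat T$ be $\sup_{t\ge b}\{\sum_mc_{t,m}\Lambda^{1-m}\widehat p_m-r(t+b/2)\}$, clipped to $[0,1]$. Then

$$|\widehat T-T_r(M)|\le C\{rb+\Lambda/(b\kappa^2)+\Delta+Q/r\}.$$

Choose $b=\sqrt{\Lambda/r}/\kappa$ and take expectations. The complement of $\mathcal G$ contributes at most $C/\kappa$.

**Testing.** Put $J=\kappa+1$ and $h^2=\pi^2\Lambda/J^2$. We may assume $rh^2\le1$, since otherwise the bound is trivial. For $x=\Lambda\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$, consider the Fejér polynomial

$$F(x)=\Big(\frac{\sin J\vartheta}{J\sin\vartheta}\Big)^2=\prod_{j=1}^{\kappa}\Big(1-\frac{x/\Lambda}{\sin^2(j\pi/J)}\Big).$$

If $\sin\vartheta\le2/J$, all factors lie in $[0,1]$ and the first is at most $1-x/h^2$. Otherwise $J^2\sin^2\vartheta\ge1+x/h^2$. In both cases $0\le F(x)\le h^2/(h^2+x)$. Therefore $S=\sum_j(1-F(a_j))$ satisfies

$$\|a\|_0\ge S\ge\sum_j\frac{a_j}{a_j+h^2}\ge r+\frac{T_r(a)-rh^2}{a_r+h^2}.$$

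Here $a_r+h^2\le5/r$. Since $F(0)=1$, $S$ is a linear combination of $p_1(a),\dots,p_\kappa(a)$. Substituting the estimates gives $\widehat S$ with $|\widehat S-S|\le C_0Q\Delta$.

Reject when $\widehat S>r+(C_0+1)Q$. On $\mathcal G\cap\{\Delta\le1\}$, this test accepts if $\operatorname{rank}M\le r$, and rejects if $T_r(M)\ge C(rh^2+Q/r)$. That event has probability at least $1-C/\kappa$, which exceeds $2/3$ unless $\kappa$ is bounded. ∎

### B.2 Subtracting the large components

Lemmas 6 and 8 use only independence, isotropy, and the bounds

$$\mathbb E(x_1^\top Ax_2)^4\le C\|A\|_F^4,\qquad\|\langle u,x_1\rangle\langle v,x_2\rangle\|_{\psi_1}\le C\tag{13}$$

for all matrices $A$ and unit vectors $u,v$. These also hold in the setting of Theorem 4, with constants depending on $K$ (Anonymous, 2027, Appendix B.2).

**Lemma 6 (Pilot estimate).** *Let $N\ge1$. From $\lceil n/2\rceil$ samples one can construct $\widetilde M$ such that, with probability at least $1-2e^{-d}$, the matrix $D=M-\widetilde M$ satisfies*

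$$\operatorname{rank}\widetilde M\le N,\quad\|D\|_F\le2,\quad\|D\|^2\le C_1/N,\quad|T_r(D)-T_r(M)|\le4N/r.$$

*Proof.* Put $\widetilde y=y\mathbf 1\{|y|\le\sqrt N\}$, and let $\overline Y$ be the sample mean of $\widetilde yx_1x_2^\top$. For unit $u,v$, set $\xi=\langle u,x_1\rangle\langle v,x_2\rangle$. Then $\mathbb E[y\xi]=u^\top Mv$. By Cauchy–Schwarz and (13), for integers $p\ge2$,

$$|\mathbb E(y-\widetilde y)\xi|\le(\mathbb Ey^4/N)^{1/2},\qquad\mathbb E|\widetilde y\xi|^p\le p!\,C^pN^{(p-2)/2}.$$

Bernstein's inequality and a union bound over two $1/4$-nets of the sphere show that, with probability at least $1-2e^{-d}$,

$$\|\overline Y-M\|\le C\big(N^{-1/2}+\sqrt{d/n}+\sqrt N\,d/n\big)=:\gamma.$$

Thus $\gamma=C'/\sqrt N$, and we take $C'\ge1$.

Obtain $\widetilde M$ by soft-thresholding the singular values of $\overline Y$ at $2\gamma$. By Weyl's inequality, its singular values satisfy $s_j(\widetilde M)\le(s_j(M)-\gamma)_+$. Hence $\operatorname{rank}\widetilde M\le\gamma^{-2}\le N$ and $\|\widetilde M\|_F\le1$. Also $\|D\|\le3\gamma$.

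With $\rho=\operatorname{rank}\widetilde M$, we have $T_r(D)\le T_{r+\rho}(D)+4\rho/r\le T_r(M)+4\rho/r$. The same holds with $D$ and $M$ exchanged. ∎

On the remaining samples, the residual scores $y_i-x_{1,i}^\top\widetilde Mx_{2,i}$ follow the model with matrix $D$, conditionally on $\widetilde M$. There are at least $n/3$ of them.

### B.3 Power sums from the score distribution

**Lemma 7 (Score moments).** *Suppose at least $n/3$ scores follow (1) with a matrix $D$ satisfying $\|D\|_F\le2$. Let $0<u\le L/20$ and $a_j=\lambda_j(D)/(1+u\lambda_j(D))$. There are functions of these scores such that*

$$\mathbb E|\widehat p_m-p_m(a)|\le CL^2n^{-1/8}(9/u)^m,\qquad1\le m\le J:=\lceil L/(4\log9)\rceil.$$

*Proof.* Let $\varphi(t)=\mathbb E\cos(ty)$ and $\ell(v)=-2\log\varphi(\sqrt v)-\sigma^2v$. By (2), $\ell(v)=\sum_j\log(1+v\lambda_j(D))$. For $|s|\le1$, it follows that

$$G(s):=\ell(u)-\ell\big(u(1-s/9)\big)=-\sum_j\log(1-sua_j/9)=\sum_{m\ge1}\frac{(u/9)^mp_m(a)}m\,s^m.$$

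Since $ua_j\le1$, we have $u^mp_m(a)\le4u\le L$. The Taylor polynomial $G_J$ of degree $J$ therefore satisfies $|G-G_J|\le L9^{-J}\le Ln^{-1/4}$ on $[-1,1]$.

For $t^2\le2u$, identity (2) gives $\varphi(t)\ge e^{-5t^2/2}\ge n^{-1/4}$. Estimate $\varphi(t)$ by the larger of $n^{-1/4}$ and the sample mean of $\cos(ty)$. Define $\widehat G$ by substitution. Then $\mathbb E|\widehat G(s)-G(s)|\le Cn^{1/4}n^{-1/2}$ for each $|s|\le1$.

Project $\widehat G$ onto the Chebyshev polynomials of degree at most $J$. Each Chebyshev coefficient differs from that of $G_J$ by at most twice the integral of $|\widehat G-G_J|$ against the arcsine probability measure. This integral has expectation at most $CLn^{-1/4}$. Each monomial coefficient thus has expected error at most $C3^JLn^{-1/4}\le CLn^{-1/8}$. Multiplying the $m$th coefficient by $m(9/u)^m$ gives $\widehat p_m$. ∎

We record two consequences. The map from $\lambda(D)$ to $a$ preserves order and support, and

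$$0\le T_r(D)-T_r(a)\le u\sum_{j>r}\lambda_j(D)^2\le16u/r.\tag{14}$$

Moreover, if $\Lambda\le\min\{1/u,20L\}$, then the choice

$$\kappa=\Big\lfloor\frac L{16\log(81/(u\Lambda))}\Big\rfloor\le J\tag{15}$$

gives $\mathbb E\Delta\le C\Lambda L^3n^{-1/8}(81/(u\Lambda))^\kappa\le CL^4n^{-1/16}\le C/\kappa$. This is condition (11).

### B.4 Power sums from the inputs

**Lemma 8 (Trace statistics).** *Suppose at least $n/3$ samples are generated by a matrix $D$ with $\|D\|_F\le2$ and $\|D\|^2\le C_1/N$. For $1\le m\le\min\{d,n/6\}$, there is an unbiased estimator of $\operatorname{tr}(D^\top D)^m$ with standard deviation at most $(C/N)^m$.*

*Proof.* Put $\ell=2m$ and $p(A)=\operatorname{tr}(A^\top A)^m$. Let $\widetilde p$ be the symmetric $\ell$-linear form whose diagonal is $p$. Form $\ell$ disjoint groups of at least $n/(6\ell)$ samples each, and let $Y_1,\dots,Y_\ell$ be the group means of $yx_1x_2^\top$. They are independent with mean $D$. By (13) and Cauchy–Schwarz, their covariance operators are at most $(C\ell/n)I$.

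The estimator $\widehat p_m=\widetilde p(Y_1,\dots,Y_\ell)$ is unbiased. Expand it in the centered variables $Y_g-D$. Terms involving different sets of groups are orthogonal. Write $(\ell)_j=\ell!/(\ell-j)!$, so that $\nabla^jp(D)=(\ell)_j\,\widetilde p(D,\dots,D,\cdot,\dots,\cdot)$. Using $(\ell)_j\ge(\ell/e)^j$, we obtain

$$\operatorname{Var}\widehat p_m\le\sum_{j=1}^\ell\binom\ell j\Big(\frac{C\ell}n\Big)^j\frac{\|\nabla^jp(D)\|_F^2}{(\ell)_j^2}\le\sum_{j=1}^\ell\frac{\eta^{2j}}{j!}\|\nabla^jp(D)\|_F^2,\qquad\eta^2=\frac{eC}n.$$

Let $G,G'$ be independent $d\times d$ standard Gaussian matrices, and put $B=D+\eta(G+\mathrm iG')$. The tensor $\mathbb E[(G+\mathrm iG')^{\otimes j}\mid G]$ is the $j$th Hermite tensor of $G$. By Taylor's formula, the last sum is exactly the variance of $\mathbb E[p(B)\mid G]$. The Gaussian Poincaré inequality and Jensen's inequality bound it by

$$\eta^2\,\mathbb E\|2mB(B^\top B)^{m-1}\|_F^2\le4m^2\eta^2d\;\mathbb E\|B\|^{4m-2}.$$

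Since $m\le d$, the $L_{4m}$ norm of $\|B\|$ is at most $\|D\|+C\eta\sqrt d\le C/\sqrt N$. The variance is therefore at most $(C/N)^{2m}$. ∎

### B.5 Completion of the upper bounds

*Proof of Theorem 3.* Let $Q\in[1/L,L]$. Apply Lemma 7 with $D=M$ and $u=Q/20$, and take $\Lambda=1/u$. By (14) and (15), Lemma 5 applies with $\kappa+1\asymp L$. It gives separation and error at most

$$C\Big(\frac r{QL^2}+\frac Qr\Big)\qquad\text{and}\qquad C\Big(\sqrt{\frac r{QL^2}}+\frac Qr\Big).\tag{16}$$

Take $Q=\min\{L,r/L\}$ for testing and $Q=\min\{L,rL^{-2/3}\}$ for estimation. ∎

*Proof of Theorem 4.* The argument works for all $N\ge1$, with $\log(e+N)$ in place of $\log N$. We may assume $N\le r\le d$, since otherwise the bounds are trivial. Apply Lemma 6, and then Lemma 8 to the residual samples. Take $a=\lambda(D)$, $Q=N$, $\Lambda=C_1/N$ and $\kappa=\lfloor c\log N\rfloor$.

Condition (10) holds on the event of Lemma 6, which fails with probability at most $2e^{-d}\le C/\kappa$. For small $c$,

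$$\mathbb E[\Delta\mathbf 1_{\mathcal G}]\le C^\kappa/N\le N^{-1/2}\le C/\kappa.$$

Lemma 5 gives the result. ∎

*Proof of Theorem 2.* We may assume $q\le r\le d$. If $N\le L$, then $q\asymp k\asymp L$, and (16) with $Q=L$ is the claim.

If $N>L$, then $q\asymp N$. The proof of Theorem 4 gives (12) with $Q=N$ and $\kappa+1\ge c\log(e+N)$.

Alternatively, apply Lemma 6, and then Lemma 7 to the residual scores with $u=L/20$. Take $Q=N$ and $\Lambda=\min\{1/u,C_1/N\}\asymp1/N$. Lemma 6 and (14) give (10), with failure probability $2e^{-d}\le C/\kappa$. The choice (15) gives (11) with $\kappa+1\ge cL/\log(e+N/L)$.

Use whichever construction has the larger $\kappa$. Then $\kappa+1\ge ck$, and (12) is the claimed bound. ∎

## C Proof of Theorem 5

Let $\varepsilon_0$ be the constant in the conclusion of Theorem 1. Both $\mathsf S$ and $\mathsf E$ are monotone in $n$, so it suffices to evaluate the bounds at suitable sample sizes.

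**Large ranks.** Put $l=\log d$, $\rho=r/l^3$ and $\bar k=\log r+l/\log\rho$. For a constant $\alpha>0$, let $n=\lceil\alpha rd/\bar k^2\rceil$. Suppose $\rho\ge\rho_0$, with $\rho_0$ large in terms of $\alpha$. Then $l/\log\rho\le\bar k\le2l$, and so

$$\alpha\rho l/4\le N\le2\alpha\rho l\log^2\rho.$$

It follows that $r^{1/3}\le N\le r^2$, that $l\le L\le3l$, and that $\sqrt\rho\le N/L\le\rho^2$. Hence, with absolute implied constants,

$$k\asymp\bar k,\qquad q\asymp N,\qquad W\asymp\alpha r,\qquad q/r\le C\alpha/\log^2r.$$

For a small absolute $\alpha$, Theorem 1 gives $\mathsf S,\mathsf E\ge\varepsilon_0$. For $\alpha=C/\varepsilon^2$ and $r\ge r_0$, Theorem 2 gives $\mathsf S,\mathsf E\le\varepsilon$. Choosing $\rho_0$ large enough for both values of $\alpha$ proves $n^*\asymp rd/\bar k^2$.

**Small ranks.** Let $r\le\rho_0\log^3d$. Theorem 3 gives $\log n^*\le C_\varepsilon r^{1/3}$. For the converse, take $n=\lfloor\exp(c_\varepsilon r^{1/3})\rfloor$. With $c_\varepsilon$ small and $r_0$ large, we have $3\le n\le d$. Then $q\le2L$ and $W\le18L^3\le r$, and also $r\ge Cq$. Theorem 1 gives $\mathsf S,\mathsf E\ge\varepsilon_0>\varepsilon$, so $\log n^*\ge c_\varepsilon r^{1/3}$. ∎
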